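# A Rank Dichotomy for the Verification Closures of Gomory-Chvátal and Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the verification scheme of Dey and Pokutta, an integral inequality is accepted as a cut when a cutting-plane procedure M refutes its negation. With Gomory-Chvátal (GC) cuts, one round of this scheme is known to give the integer hull of every rational polygon. We determine what happens in each fixed dimension. Let M be an admissible procedure that refines GC and commutes with integral translations. Then either a number of rounds depending only on the dimension gives the integer hull of every rational polytope, or the worst-case rank of a valid integral inequality with gap at most $\Delta$ is $\Theta(\log\Delta)$. The alternative is decided by the behavior of M on cylinders over hollow lattice polytopes. For GC and for split cuts, the rank is bounded exactly in dimensions at most three. We also show that the scheme preserves admissibility, and that with GC, split or Lovász-Schrijver cuts it refutes the $n$-dimensional cropped cube in exactly $\lceil n/3\rceil$ rounds.

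## 1 Introduction

A basic measure of the strength of a cutting-plane procedure is the number of rounds it needs to turn a polytope $P\subseteq\mathbb R^n$ into its integer hull $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$. For the classical procedures this number depends on the data even in very small dimension. It is unbounded in $\mathbb R^2$ for the Gomory-Chvátal closure GC [4], and in $\mathbb R^3$ for the split closure SC [5, 6]. Dey and Pokutta [11] showed that a procedure becomes stronger when it is used to verify cuts instead of deriving them. We ask when this gain removes the dependence on the data.

All polytopes and affine functions in this paper are rational. An affine function is *integral* if its coefficients and its constant term are integers. We abbreviate $\{x\in\mathbb R^n\mid g(x)\ge 1\}$ by $\{g\ge1\}$, and similarly for other conditions.

**Definition 1** ([11])**.** *Let* M *be a cutting-plane procedure and $g$ an integral affine function. The inequality $g\le0$ is* verifiable *for $P$ if $\mathrm M(P\cap\{g\ge1\})=\emptyset$. The* verification closure*, or $\mathbb V$-closure, $\partial\mathrm M(P)$ consists of the points that satisfy all verifiable inequalities.* □

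The *rank* of an inequality is the least $r$ for which it is valid for $(\partial\mathrm M)^r(P)$. Let $\mathrm{rk}_{\partial\mathrm M}(n,\Delta)$ be the supremum of the ranks over all polytopes $P\subseteq\mathbb R^n$ and all integral inequalities $g\le0$ that are valid for $P_I$ and have *gap* at most $\Delta$, meaning that $g\le\Delta$ on $P$.

Dey and Pokutta work with *admissible* procedures, which we recall in Section 2. They prove that $\partial\mathrm M$ inherits all but one of the axioms of admissibility, that $\partial\mathrm M$ strictly refines M, and that $\partial\mathrm{GC}$ strictly refines SC. They also prove that $\partial\mathrm{GC}(P)=P_I$ for every polytope $P\subseteq\mathbb R^2$ [11, Theorems 1–3 and 8]. The next example suggests what to look for in higher dimension.

**Example 1.** *For $h\in\mathbb N$ let $T_h:=\operatorname{conv}\{0,2e_1,2e_2,(\frac12,\frac12,h)\}\subseteq\mathbb R^3$. Its integer hull is the base triangle, and its split rank is $\Omega(\log h)$* [5, 6]*. Every point of $T_h\cap\{x_3\ge1\}$ satisfies $x_1>0$, $x_2>0$ and $x_1+x_2<2$. The resulting GC cuts $x_1\ge1$, $x_2\ge1$ and $x_1+x_2\le1$ are inconsistent. Hence $x_3\le0$ is verifiable and $\partial\mathrm{GC}(T_h)=(T_h)_I$.* □

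Here the violating points lie inside a cylinder over a lattice triangle without interior lattice points. We give such cylinders a name.

**Definition 2.** *A* frame *on $\mathbb R^n$ is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of integral affine functions with $\pi(\mathbb Z^n)=\mathbb Z^k$. A $k$-dimensional polytope $Q\subseteq\mathbb R^k$ with integral vertices is* hollow *if it has no interior integer point. A* hollow cylinder *in $\mathbb R^n$ is a set $\pi^{-1}(Q)$ with $\pi$ a frame, $Q$ hollow and $1\le k\le n-1$. We say that* M refutes hollow cylinders in $\mathbb R^n$ *if $\mathrm M(K)=\emptyset$ for every polytope $K$ contained in the interior of a hollow cylinder.* □

In general, the points that violate a valid inequality need not lie in a hollow cylinder. Our main result shows that these cylinders nevertheless decide the question.

**Theorem 1.** *Let* M *be an admissible procedure for general integer programs that refines* GC *and commutes with integral translations. Fix $n\in\mathbb N$.*

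1. *If* M *refutes hollow cylinders in $\mathbb R^n$, then $(\partial\mathrm M)^{R(n)}(P)=P_I$ for every polytope $P\subseteq\mathbb R^n$, where $R(n)$ depends only on $n$.*
2. *Otherwise $\mathrm{rk}_{\partial\mathrm M}(n,\Delta)=\Theta(\log\Delta)$ as $\Delta\to\infty$, with constants depending on $n$ and* M.
3. *The first case occurs for $n\le3$, and the second for all sufficiently large $n$. If* SC *refines* M*, in particular if $\mathrm M\in\{\mathrm{GC},\mathrm{SC}\}$, the second case occurs for every $n\ge4$.*

Thus $\partial\mathrm{GC}$ has bounded rank in $\mathbb R^3$, where SC does not. For general polytopes in dimension three or more, the earlier upper bounds that we know of are inherited from GC and SC and grow with the data. Cook, Coullard and Turán [7] bound the GC rank of integer-free polytopes by a function of $n$, which leads to a bound linear in $\Delta$. Bhardwaj and Narayanan [2, 3] bound the split rank by a polynomial in the encoding length. They do so by repeatedly halving the gap, at a cost per halving that depends on the encoding length. We also halve the gap, at a cost that depends only on $n$.

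Del Pia and Weismantel [10] proved that cuts from integral lattice-free polyhedra reach the mixed-integer hull in finitely many rounds; see also [9]. From their argument we borrow the idea of tilting an inequality along the facets of a hollow polytope. Our task is to make the number of rounds independent of the data.

**Outline and contribution.** In Section 2 we fix the framework. We also observe that $\partial\mathrm M$ is admissible whenever M is, which completes [11, Theorem 1].

In Section 3 we prove the upper bounds of Theorem 1. The main step shows that boundedly many rounds push all violating points of a suitably tilted inequality into a hollow cylinder.

In Section 4 we prove the logarithmic lower bound and locate the dimensions in which it applies.

In Section 5 we consider the cropped cube $A_n$ and $\mathrm M\in\{\mathrm{GC},\mathrm{SC},\mathrm N_0,\mathrm N,\mathrm N_+\}$. For $n\ge4$, its $\partial\mathrm M$-rank was known to lie between $\lfloor(n-1)/3\rfloor$ and $n-2$ [11, Corollary 1 and Proposition 15]. We show that it equals $\lceil n/3\rceil$.

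## 2 General properties of the $\mathbb V$-closure

Admissible procedures were introduced by Pokutta and Schulz [14], and we use the version in [11, Definition 3]. Four of the axioms enter our proofs.

- **(V)** *Validity:* $P_I\subseteq\mathrm M(P)\subseteq P$.
- **(I)** *Inclusion preservation:* $P\subseteq P'$ implies $\mathrm M(P)\subseteq\mathrm M(P')$.
- **(R)** *Single coordinate rounding:* if $x_i<1$ (or $x_i>0$) on a polytope $P\subseteq[0,1]^n$, then $x_i=0$ (or $x_i=1$) on $\mathrm M(P)$.
- **(S)** *Short verification:* there is a polynomial $p$ such that, for any system describing a polytope $P$, each inequality valid for $\mathrm M(P)$ is valid for the closure of a subsystem with at most $p(n)$ rows. In the 0/1 setting the bounds $0\le x_i\le1$ are always kept.

The remaining axioms concern faces and coordinate operations. A procedure satisfying all axioms except possibly (S) is *almost admissible*.

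Subsystems and iterated closures need not be polytopes. We therefore take M to be defined, with (V) and (I), on rational polyhedra and compact convex sets (compare [11, Remark 3]). For 0/1 procedures these sets lie in the cube. Then $\partial\mathrm M$ also satisfies (V) and (I). The two further hypotheses of Theorem 1 are:

- **(G)** $\mathrm M(P)\subseteq\mathrm{GC}(P)$ for all polytopes $P$.
- **(T)** $\mathrm M(P+z)=\mathrm M(P)+z$ for all polytopes $P$ and all $z\in\mathbb Z^n$.

As in [11], we list in brackets the properties that a statement needs.

Dey and Pokutta remark that (S) holds for $\partial\mathrm M$ if its closures are rational polyhedra. Helly's theorem makes this assumption unnecessary.

**Theorem 2.** *If* M *is admissible with polynomial $p(n)$, then $\partial\mathrm M$ is admissible with polynomial $(n+1)p(n)$.*

*Proof.* By [11, Theorem 1], $\partial\mathrm M$ is almost admissible, so only (S) remains. Let $cx\le b$ be valid for $\partial\mathrm M(P)$ and let $\varepsilon>0$. The verifiable inequalities have no common solution with $cx\ge b+\varepsilon$, and finitely many of them describe a bounded set. By compactness and Helly's theorem, at most $n+1$ verifiable inequalities $g_j\le0$ imply $cx<b+\varepsilon$.

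For each $j$, apply (S) to the polytope $P\cap\{g_j\ge1\}$ and the inequality $0\le-1$. This selects at most $p(n)$ rows of $P$. By (I), $g_j\le0$ is verifiable for every subsystem containing these rows. So some subsystem with at most $(n+1)p(n)$ rows has its $\mathbb V$-closure in $\{cx<b+\varepsilon\}$. There are finitely many subsystems, so one of them works for arbitrarily small $\varepsilon$. □

Since $\partial\mathrm M$ always refines GC [11, Theorem 2], Theorem 1 also applies with $\partial\mathrm M,\partial\partial\mathrm M,\dots$ in place of M, for every admissible procedure M for general integer programs that satisfies (T).

We now collect the tools for Section 3. We write $\|\cdot\|$ for the maximum norm. We allow the empty frame, whose norm is $0$. Every frame $v$ extends to a unimodular affine coordinate system. If $v$ has $n-d$ components, its zero set $L=\{v=0\}$ and the integer points of $L$ can therefore be identified with $\mathbb R^d$ and $\mathbb Z^d$.

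Let $K$ be a polytope that meets $L$. We use two standard facts.

- *Flatness* (Khinchine; see [12]). There is an integer $F=F(n)$ with the following property. If $K\cap L$ has no integer point, then $d\ge1$, and there are a frame $(v,a)$ and $\mu\in\mathbb Q$ with $\mu\le a\le\mu+F$ on $K\cap L$.
- *LP duality.* If an affine function $\varphi$ satisfies $\varphi\le0$ on $K\cap L$, then $\varphi+\kappa v\le0$ on $K$ for some rational row vector $\kappa$.

The upper bounds use only the following two kinds of cuts.

**Lemma 1.** (V, I, G) *Let $P\subseteq\mathbb R^n$ be a polytope, $g$ an affine function and $U:=P\cap\{g>0\}$. Then $g\le0$ is valid for $\partial\mathrm M(P)$ in each of the following cases.*

*(a) Some frame $v$ satisfies $0<\|v\|<1$ on $U$.*

*(b)* M *refutes hollow cylinders in $\mathbb R^n$, and $U$ lies in the interior of a hollow cylinder.*

*Proof.* Scale $g$ to be integral, and let $K:=P\cap\{g\ge1\}\subseteq U$. In case (a), all inequalities $\pm v_i\le0$ are GC cuts for $K$. Hence $\mathrm M(K)\subseteq K\cap\{v=0\}=\emptyset$. In case (b), $\mathrm M(K)=\emptyset$ by assumption. □

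Suppose that finitely many inequalities have rank at most $r$ for $P$. Adding them gives a polytope $P'\supseteq(\partial\mathrm M)^r(P)$ with the same integer points as $P$. An inequality of rank $s$ for $P'$ then has rank at most $r+s$ for $P$. We refer to this as *adding the inequalities in $r$ rounds*.

## 3 Strength of $\mathbb V$-closures in fixed dimension

In Section 3.1 we prove the following statement.

**Proposition 2.** (V, I, G) *There is a number $H(n)$ with the following property. If $P\subseteq\mathbb R^n$ is a polytope, $g\le0$ on $P\cap\mathbb Z^n$, and $g\le\delta$ on $P$ for a rational $\delta>0$, then $g\le\delta/2$ has rank at most $H(n)$.*

In Sections 3.2 and 3.3 we turn this approximation into exact convergence.

**Proposition 3.** (V, I, G) *If* M *refutes hollow cylinders in $\mathbb R^n$, then $(\partial\mathrm M)^{R(n)}(P)=P_I$ for all polytopes $P\subseteq\mathbb R^n$, where $R(n)$ depends only on $n$.*

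### 3.1 Halving the gap

As in [7], we remove the integer levels of a flat direction one at a time. These levels are not faces of $P$, so the induction concerns sets that are only close to a lattice subspace.

**Lemma 4.** (V, I, G) *Let $0\le d\le n$ and let $\varepsilon>0$ be rational. There is a number $r=r(n,d,\varepsilon)$ with the following property. Let $v$ be a frame with $n-d$ components, and let $g\le1$ on the polytope $P$. Suppose that $K:=P\cap\{g\ge0\}$ has no integer point and that $\|v\|<1$ on $K$. Then $g\le\varepsilon$ has rank at most $r$.*

*Proof.* Let $L:=\{v=0\}$. If $K\cap L=\emptyset$, then Lemma 1(a) gives $g\le0$ in one round. This covers $d=0$, where $L$ is an integer point. We proceed by induction on $d$ and assume $K\cap L\ne\emptyset$.

It suffices to derive $g\le1-\gamma$, where $\gamma\in(0,1)$ and the number of rounds depend only on $n$ and $d$. Once this inequality is added, the hypotheses hold for $g/(1-\gamma)$, and we can repeat.

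By flatness there is a frame $(v,a)$ with $\mu\le a\le\mu+F$ on $K\cap L$. By duality, $a+\kappa v\le\mu+F$ on $K$ for some $\kappa$. Round $\kappa$ to a nearest integer vector $\kappa'$ and replace $a$ by $a+\kappa'v$. Then $(v,a)$ is still a frame, $a$ is unchanged on $L$, and $a\le\mu+F+n$ on $K$.

Put $\beta_j:=\lceil\mu\rceil+F+n-j$ and $\theta_j:=16^{-j}$. We construct polytopes $P=P_0\supseteq P_1\supseteq\cdots$, each obtained from the previous one in at most $r(n,d-1,\frac1{10})$ rounds, such that
$$a\le\beta_j+\tfrac12\quad\text{on }P_j\cap\{g\ge1-\theta_j\}.\tag{1}$$
This holds for $j=0$. Assume it for $j$, and write $\beta=\beta_j$ and $\theta=\theta_j$. We can take $P_{j+1}=P_j$ unless some $q\in P_j$ has $g(q)\ge1-\theta/16$ and $a(q)>\beta-\frac12$. In that case define
$$g':=g-1+\tfrac\theta2\left(a-\beta+\tfrac34\right),\qquad K':=P_j\cap\{g'\ge0\}.$$
We have $q\in K'$. By (1), $g'\le-3\theta/8$ on $P_j\cap\{g=1-\theta\}$. Since $K'$ is convex, it follows that $K'\subseteq P_j\cap\{g>1-\theta\}\subseteq K$.

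Now (1) and $g\le1$ give $-\frac34\le a-\beta\le\frac12$ on $K'$. Consequently $g'\le5\theta/8$ on $K'$, and hence on all of $P_j$. The induction hypothesis thus applies to $P_j$, the function $8g'/(5\theta)$ and the frame $(v,a-\beta)$. It allows us to take $P_{j+1}:=P_j\cap\{g'\le\theta/16\}$. At a point of $P_{j+1}$ with $g\ge1-\theta/16$ we obtain $\frac\theta2(a-\beta+\frac34)\le\frac\theta8$, that is, $a\le\beta-\frac12$. This is (1) for $j+1$.

For $J:=F+n+2$ we have $\beta_J+\frac12<\mu$. So $P_J\cap\{g\ge1-\theta_J\}$ is a subset of $K$ that misses $L$. Lemma 1(a) gives $g\le1-\theta_J$ in one more round. □

*Proof of Proposition 2.* Apply Lemma 4 to $(4g-\delta)/(3\delta)$, with the empty frame and $\varepsilon=\frac13$. □

### 3.2 Nearly tight integer points

The next lemma is purely geometric. It finds a hollow polytope among the projections of the integer points at which an inequality is nearly tight.

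**Lemma 5.** *For every $d\ge1$ there are rational numbers $W\ge1$ and $\tau\in(0,1)$ with the following property. Let $P\subseteq\mathbb R^d$ be a polytope, and let $g$ be affine with $\max_Pg=1$ and $g\le0$ on $P\cap\mathbb Z^d$. Put $S:=\{z\in P\cap\mathbb Z^d\mid g(z)\ge-\tau\}$. Then there is a frame $\pi$ with $k\ge1$ components such that*
$$\|\pi\|\le W(2-g)\quad\text{on }P,\tag{2}$$
*and $Q:=\operatorname{conv}\pi(S)$ is empty, or has dimension less than $k$, or is hollow with $k<d$.*

*Proof.* Fix $q\in P$ with $g(q)=1$. We first note:

(∗) If an affine function $\varphi$ varies by at most $w$ on $P\cap\{g\ge\frac12\}$, then after subtracting an integer from $\varphi$ we have $|\varphi|\le(2w+1)(2-g)$ on $P$.

Indeed, for $x\in P$ the point $q+(x-q)/(2(2-g(x)))$ lies in $P\cap\{g\ge\frac12\}$. So $|\varphi(x)-\varphi(q)|\le2w(2-g(x))$, and we may arrange $|\varphi(q)|\le1$.

We build $\pi$ one component at a time. With $k$ components, (2) will hold with a constant $W_k\ge1$ that depends on $d$ and $k$ but not on $\tau$. Flatness of $P\cap\{g\ge\frac12\}$ and (∗) provide the first component.

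Suppose that $k$ components have been chosen, and let $B:=[-1,1]^k$. Then $Q$ is one of the finitely many lattice polytopes in $3W_kB$. If $Q$ has no integer point in its interior relative to $\mathbb R^k$, we stop. Otherwise let $y$ be such a point. By finiteness, $y+\rho B\subseteq Q$ for a rational $\rho\in(0,1]$ depending only on $k$ and $W_k$.

Put $\eta_k:=\rho/(16W_k)$, and require $\tau\le\eta_k/2$. The polytope $K:=P\cap\{g\ge\eta_k/2\}$ has no integer point, and it contains $(1-\eta_k)\operatorname{conv}S+\eta_kq$. Since $\|\pi(q)-y\|\le4W_k$, we get
$$y+\tfrac\rho2B\ \subseteq\ \pi(K)\ \subseteq\ y+5W_kB.\tag{3}$$
In particular the fiber $K\cap\{\pi=y\}$ is nonempty. By flatness, $k<d$ and there is a frame $(\pi,a)$ with $\mu\le a\le\mu+F$ on this fiber. By duality, some function $a':=a+\kappa(\pi-y)$ is at most $\mu+F$ on $K$.

To bound $a'$ from below, let $\sigma:=\rho/(10W_k)$ and $x\in K$. By (3) there is $x'\in K$ with $\pi(x')-y=-\sigma(\pi(x)-y)$. The point $(\sigma x+x')/(1+\sigma)$ lies in the fiber. Therefore $\sigma a'(x)+a'(x')\ge(1+\sigma)\mu$, which gives $a'(x)\ge\mu-F/\sigma$.

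Rounding $\kappa$ to an integer vector now gives a function that extends the frame $\pi$ and varies by at most $F+F/\sigma+5kW_k$ on $K$. Since $K\supseteq P\cap\{g\ge\frac12\}$, (∗) provides the next component and the constant $W_{k+1}$.

The process stops at some $k\le d$. It remains to exclude $\dim Q=k=d$. In that case $\pi$ is bijective, and $\pi(q)\in W_dB$ is an affine combination of $d+1$ affinely independent points of $\pi(S)\subseteq3W_dB\cap\mathbb Z^d$. The absolute values of the coefficients sum to at most a constant $N=N(d)$. Since $|g|\le\tau$ on $S$, this gives $1=g(q)\le N\tau$. We therefore choose $\tau$ smaller than $1/N$ and than every $\eta_k/2$, and put $W:=\max_kW_k$. □

### 3.3 Reaching the integer hull

We again use induction on the dimension of a lattice subspace. This time the hypothesis is that the inequality has slack at all integer points outside the subspace.

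**Lemma 6.** (V, I, G) *Suppose that* M *refutes hollow cylinders in $\mathbb R^n$. For $0\le d\le n$ and rational $C\ge1$ there is a number $R(n,d,C)$ with the following property. If $P$ is a polytope, $v$ is a frame with $n-d$ components, and*
$$g+\|v\|\le0\ \text{ on }P\cap\mathbb Z^n,\qquad g+\|v\|\le C\ \text{ on }P,\tag{4}$$
*then $g\le0$ has rank at most $R(n,d,C)$.*

*Proof.* We use induction on $d$. Let $L:=\{v=0\}$ and $\varepsilon:=1/(8(n+1))$. We keep the name $P$ when inequalities are added.

*Step 1: concentrating the violation near $L$.* Apply Proposition 2 repeatedly to $g$ and to all functions $g\pm v_i$. After $H(n)\lceil\log_2(C/\varepsilon)\rceil$ rounds we have $g+\|v\|\le\varepsilon$ on $P$. From now on, Lemma 1(a) gives:

(†) If $g\le0$ on $P\cap L$, then $g\le0$ follows in one more round.

This settles the case $d=0$. For $d\ge1$ we may assume that $P\cap L\ne\emptyset$ and that $\delta:=\max_{P\cap L}g$ lies in $(0,\varepsilon]$.

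A point of $P$ with $g\pm v_i/2>\delta$ satisfies $0<\|v\|<2\varepsilon$. By Lemma 1(a), after one more round we have
$$g+\tfrac12\|v\|\le\delta\quad\text{on }P.\tag{5}$$
Adding these inequalities does not change $P\cap L$. If $d=n$, then (5) holds already.

*Step 2: extending a frame from $L$.* Apply Lemma 5 to $P\cap L$ and $g/\delta$. We obtain $W$, $\tau$, $\pi=(\pi_1,\dots,\pi_k)$ and $Q=\operatorname{conv}\pi(S)$, where
$$S=\{z\in P\cap L\cap\mathbb Z^n\mid g(z)\ge-\tau\delta\}.$$
Extend $\pi$ to $\mathbb R^n$ so that $(\pi,v)$ is a frame. We need a bound like (2) on all of $P$. To get one, we modify both $\pi$ and $g$ outside $L$.

By (2), $g\pm\frac\delta W\pi_j\le2\delta$ on $P\cap L$. By duality there are vectors $\kappa_j^\pm$ with $g\pm\frac\delta W\pi_j+\kappa_j^\pm v\le2\delta$ on $P$. Define
$$g_j:=g+\tfrac12(\kappa_j^++\kappa_j^-)v,\qquad \varphi_j:=\pi_j+\tfrac W{2\delta}(\kappa_j^+-\kappa_j^-)v,\qquad \bar g:=\frac{g+g_1+\dots+g_k}{k+1}.$$
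Then $g_j+\frac\delta W|\varphi_j|\le2\delta$ on $P$. Summing these inequalities and (5), and using $k\le n$, we find
$$\tfrac12\|v\|+\tfrac\delta W\sum_{j=1}^k|\varphi_j|\le(n+1)(2\delta-\bar g)\quad\text{on }P.\tag{6}$$

Let $\bar\pi_j$ arise from $\varphi_j$ by rounding the coefficients of $v$ to nearest integers. Then $(\bar\pi,v)$ is a frame and $|\bar\pi_j-\varphi_j|\le n\|v\|/2$. With $W':=(n+1)(W+n+2)$, inequality (6) and $\delta\le1$ give
$$\|(\bar\pi,v)\|\le W'\,\frac{2\delta-\bar g}{\delta}\quad\text{on }P.\tag{7}$$

On $L$ we have $\bar g=g$ and $\bar\pi=\pi$. At an integer point of $P$ outside $L$ we have $\|v\|\ge1$, so (6) gives $2\delta-\bar g\ge4\varepsilon\ge4\delta$. Hence
$$\bar g\le0\ \text{ on }S,\qquad\bar g\le-\tau\delta\ \text{ on }(P\cap\mathbb Z^n)\setminus S.\tag{8}$$
By (†), it now suffices to derive $\bar g\le0$.

*Step 3: tilting.* If $S=\emptyset$, then $\bar g+\tau\delta$ is at most $0$ on $P\cap\mathbb Z^n$ and at most $3\delta$ on $P$. Applying Proposition 2 a total of $\lceil\log_2(3/\tau)\rceil$ times gives $\bar g\le0$.

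Assume $S\ne\emptyset$. We choose finitely many inequalities $\nu y\le b$ that are valid for $Q$, with $\nu\in\mathbb Z^k$ primitive and $b\in\mathbb Z$. If $\dim Q=k$, we take the facet inequalities of $Q$. If $\dim Q<k$, we take the two opposite inequalities of a lattice hyperplane containing $Q$. Since $Q$ is a lattice polytope in $[-3W,3W]^k$, we can ensure $\|\nu\|_1+|b|\le N$ for an integer $N$ depending only on $d$.

Let $\mathcal F$ be the set of the corresponding functions $f=\nu\bar\pi-b$. For each $f\in\mathcal F$, the tuple $(f,v)$ is a frame and $f\le0$ on $S$. Moreover, (7) gives
$$\|(f,v)\|\le NW'\,\frac{3\delta-\bar g}\delta\quad\text{on }P.$$
Put $\lambda:=\tau\delta/(8NW')$. Then on $P$,
$$\bar g+\lambda f+\lambda\|(f,v)\|\ \le\ \bar g+\tfrac\tau4(3\delta-\bar g)\ \le\ 3\delta.\tag{9}$$
At integer points of $P$ outside $S$, the middle term of (9) is at most $0$ by (8). On $S$ we have $v=0$ and $f\le0$, so the left-hand side equals $\bar g$, which is at most $0$.

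Thus the function $(\bar g+\lambda f)/\lambda$ and the frame $(f,v)$ satisfy (4) with the constant $C':=24NW'/\tau$, which depends only on $n$ and $d$. By induction, we can add all inequalities
$$\bar g+\lambda f\le0\qquad(f\in\mathcal F)$$
in $R(n,d-1,C')$ rounds.

After this, every point of $P\cap\{\bar g>0\}$ has $f<0$ for all $f\in\mathcal F$. If $\dim Q<k$, no such point exists. Otherwise $Q$ is hollow and $k<d\le n$, so these points lie in the interior of the hollow cylinder $\bar\pi^{-1}(Q)$. Lemma 1(b) then gives $\bar g\le0$ in one round.

The number of rounds in each step depends only on $n$, $d$ and $C$. □

*Proof of Proposition 3.* Let $g\le0$ belong to a finite description of $P_I$, taking $g\equiv1$ if $P_I=\emptyset$. Scale $g$ so that $g\le1$ on $P$. Lemma 6 with the empty frame shows that $g\le0$ has rank at most $R(n):=R(n,n,1)$. □

## 4 Lower bounds on the rank with respect to $\mathbb V$-closures

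### 4.1 A logarithmic lower bound

The construction below follows the pattern of Example 1, which goes back to Cook, Kannan and Schrijver [8]; see also [5, 6] and [11, Lemma 10].

**Proposition 7.** (V, I, T) *If* M *does not refute hollow cylinders in $\mathbb R^n$, then $\mathrm{rk}_{\partial\mathrm M}(n,\Delta)=\Omega(\log\Delta)$.*

*Proof.* Let $K$ be a polytope in the interior of a hollow cylinder with $\mathrm M(K)\ne\emptyset$. Properties (V), (I) and (T) survive a unimodular change of coordinates, so we may write the cylinder as $Q\times\mathbb R^{n-k}$. Choose an integer $N$ such that $K$ lies in the interior of the lattice polytope $D:=Q\times[-N,N]^{n-k}$. For integers $h\ge0$ let
$$P_h:=\operatorname{conv}\big(D\cup(K+he_n)\big).$$
All points of $P_h\setminus D$ are interior to the cylinder, so $(P_h)_I=D$. The inequality $x_n\le N$ has gap at most $h$, and it is violated on $P_h$ when $h\ge2N$.

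Choose $\omega\in(0,1)$ so small that $(x'-\omega x)/(1-\omega)\in D$ for all $x,x'\in K$. Then every affine function $g$ with $g\le0$ on $D$ satisfies
$$g(x')\le\omega g(x)\qquad\text{for all }x,x'\in K.\tag{10}$$

We claim that $\partial\mathrm M(P_h)\supseteq P_{h'}$ for $h\ge1$ and $h':=\lfloor\omega(h-1)\rfloor$. Let $g\le0$ be verifiable for $P_h$, and let $\gamma\in\mathbb Z$ be the coefficient of $x_n$ in $g$. By (V), $g\le0$ on $D$. If $\gamma\le0$, it follows that $g\le0$ on $P_{h'}$.

Suppose $\gamma\ge1$. By (T), $\mathrm M(K+he_n)\ne\emptyset$, so by (I) the set $K+he_n$ is not contained in $\{g\ge1\}$. Hence some $x\in K$ has $g(x)<1-\gamma h\le-\gamma(h-1)$. By (10), $g(x')+\gamma h'\le0$ for all $x'\in K$. This proves the claim.

For $h\ge4/\omega$ we have $h'\ge\omega h/2$. So $x_n\le N$ is still violated after $r$ rounds whenever $(\omega/2)^rh\ge\max\{2N,4/\omega\}$. Take $h=\lfloor\Delta\rfloor$. □

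### 4.2 Hollow cylinders for GC and SC

**Proposition 8.** (G) M *refutes hollow cylinders in $\mathbb R^n$ for $n\le3$.*

*Proof.* The base of such a cylinder has dimension one or two. A hollow segment has length one. A hollow lattice polygon either lies between two consecutive lattice lines or is unimodularly equivalent to $\operatorname{conv}\{0,2e_1,2e_2\}$; see [13, 15]. For this triangle, the GC cuts of Example 1 are inconsistent. In the other cases some integral affine function satisfies $0<f<1$ in the interior of the cylinder, which gives the GC cuts $f\le0$ and $f\ge1$. □

The situation changes for three-dimensional bases. Moving every supporting lattice hyperplane of a lattice polytope one unit inward defines its *Fine interior*. Batyrev, Kasprzyk and Schaller [1] list the hollow 3-polytopes for which this set is nonempty. We use the simplex associated with the Godeaux surface (see [1, 16]) and check that it also resists split cuts.

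**Proposition 9.** *If $n\ge4$ and* SC *refines* M*, then* M *does not refute hollow cylinders in $\mathbb R^n$.*

*Proof.* Identify $\mathbb R^3$ with the hyperplane $\{y\in\mathbb R^4\mid\sum_iy_i=5\}$ in such a way that $\mathbb Z^3$ corresponds to the affine lattice
$$\Lambda:=\Big\{y\in\mathbb Z^4\ \Big|\ \sum_iy_i=5,\ \ y_1+2y_2+3y_3+4y_4\equiv0\pmod5\Big\}.$$
Let $Q:=\operatorname{conv}\{5e_1,\dots,5e_4\}$. Its vertices lie in $\Lambda$. Its interior points in $\mathbb Z^4$ are the four points $(1,1,1,1)+e_i$, and none of them lies in $\Lambda$. So $Q$ is hollow. Let $q:=\frac54(1,1,1,1)$ and
$$K:=\operatorname{conv}\{q+\tfrac{15}{16}(e_i-e_j)\mid i\ne j\}\subseteq\operatorname{int}Q.$$

We show that $q\in\mathrm{SC}(K)$. Let $f$ be affine and integer-valued on $\Lambda$, with $0<f(q)<1$. Put $f_i:=f(5e_i)\in\mathbb Z$ and $w:=\max_if_i-\min_if_i>0$. Then $f(q)=\frac14\sum_if_i\in\{\frac14,\frac12,\frac34\}$.

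Translation by $(1,-2,1,0)$ or $(0,1,-2,1)$ preserves $\Lambda$. Hence $f_1,\dots,f_4$ form an arithmetic progression modulo $5$, so they are all congruent or pairwise incongruent. It follows that either $w\ge4$, or the $f_i$ are four consecutive integers in some order, in which case $w=3$ and $f(q)=\frac12$. In both cases
$$\max\{f(q),1-f(q)\}\le\tfrac3{16}w.$$
The polytope $K$ contains a segment with midpoint $q$ whose endpoints have the values $f(q)\pm\frac3{16}w$. One endpoint satisfies $f\le0$ and the other $f\ge1$. So no split cut removes $q$.

Integral affine functions on $\mathbb R^n$ restrict to integral affine functions on $\mathbb R^3\times\{0\}$. Therefore $(q,0)\in\mathrm{SC}(K\times\{0\})\subseteq\mathrm M(K\times\{0\})$. The polytope $K\times\{0\}$ lies in the interior of the hollow cylinder $Q\times\mathbb R^{n-3}$. □

### 4.3 Hollow cylinders for arbitrary admissible procedures

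The next proof ends with a counting argument of the kind used in [14]. To apply it, we enlarge the cube to a hollow polytope whose interior contains a hard instance.

**Proposition 10.** (V, S) *For all sufficiently large $n$,* M *does not refute hollow cylinders in $\mathbb R^n$.*

*Proof.* Let $m:=n-1$ and $k:=\lfloor m/2\rfloor$. Call $z\in\{0,1\}^m$ *even* if it has an even number of ones. Give each even $z$ a label $i(z)\in\{1,\dots,m\}$, so that every face of $[0,1]^m$ of codimension $k$ contains all labels. This is possible for large $m$, since independent uniform labels fail with probability at most $m3^m\exp(-2^{m-k-1}/m)<1$.

For even $z$ let $\hat z:=z+(2z_{i(z)}-1)e_{i(z)}$. This is the point one step outward from $z$ in the direction of its label. Put
$$Q:=\operatorname{conv}\big(\{0,1\}^m\cup\{\hat z\mid z\text{ even}\}\big).$$

We claim that $Q$ is hollow. Since $Q\subseteq[-1,2]^m$, only points $y\in\{0,1\}^m$ can be interior integer points. Given such a $y$, let
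$$\ell(x):=\sum_j(1-2y_j)(x_j-y_j),$$
where the index $j=i(y)$ is omitted if $y$ is even. Then $\ell\ge0$ on $\{0,1\}^m$ and $\ell(y)=0$. If $y$ is even, also $\ell(\hat y)=0$. Distinct even points differ in at least two coordinates, so every even $z\ne y$ has $\ell(z)\ge1$, and hence $\ell(\hat z)\ge0$. Thus $\ell\ge0$ on $Q$, and $y$ is a boundary point.

Next let $x$ be the center of a face $G$ of the cube of codimension $k$. Suppose that some $c\ne0$ is maximized over $Q$ at $x$. Then $c$ is maximized over the cube on all of $G$. Choose $i$ with $c_i\ne0$ and an even $z\in G$ with label $i$. We get $c\hat z=cx+|c_i|>cx$, a contradiction. So the convex hull $K$ of these centers lies in $\operatorname{int}Q$, and $K\times\{0\}$ lies in the interior of the hollow cylinder $Q\times\mathbb R$.

Inside $[0,1]^n$, the polytope $K\times\{0\}$ is described by $x_n\le0$ and the inequalities
$$\sum_{i=1}^ms_i(2x_i-1)\le k\qquad(s\in\{-1,1\}^m).$$
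By Hoeffding's inequality, each row is violated by at most a fraction $\exp(-k^2/(2m))$ of the points of $\{0,1\}^m\times\{0\}$. For large $n$, any $p(n)$ rows therefore have a common 0/1 solution. By (S) and (V), $\mathrm M(K\times\{0\})\ne\emptyset$. □

*Proof of Theorem 1.* Part 1 is Proposition 3, and the lower bound in part 2 is Proposition 7. For the upper bound, let $g\le0$ be integral and valid for $P_I$, with gap at most $\Delta\ge1$. After $O(\log(2\Delta))$ applications of Proposition 2 we reach a polytope on which $g<1$. For this polytope $g\le0$ is verifiable, so one more round suffices. Part 3 consists of Propositions 8, 9 and 10. □

## 5 Rank of $A_n$

The *cropped cube* is the integer-free polytope
$$A_n:=\{x\in[0,1]^n\mid\|x-z\|_1\ge\tfrac12\ \text{ for all }z\in\{0,1\}^n\}.$$
Below, $\mathrm N_0$, $\mathrm N$ and $\mathrm N_+$ are the Lovász-Schrijver operators.

**Theorem 3.** *For every admissible* M*, we have $(\partial\mathrm M)^{\lceil n/3\rceil}(A_n)=\emptyset$. For $\mathrm M\in\{\mathrm{GC},\mathrm{SC},\mathrm N_0,\mathrm N,\mathrm N_+\}$, no smaller number of rounds suffices.*

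*Proof.* Let $B_0:=A_n$. For $r\ge1$, let $B_r\subseteq[0,1]^n$ be the polytope defined by the following inequalities, taken over all $z\in\{0,1\}^n$ and all $j$:
$$\|x-z\|_1\ge\frac{3r+1}2\quad(r\text{ odd}),\qquad\sum_{i\ne j}|x_i-z_i|\ge\frac{3r}2\quad(r\text{ even}).$$
For every $r$ and $z$ we have $\|x-z\|_1>3r/2$ on $B_r$. For even $r>0$ this follows by summing over $j$. The distances from $x$ to two opposite vertices of the cube add up to $n$, so $B_r=\emptyset$ when $3r\ge n$. For the first assertion it thus suffices to show $\partial\mathrm M(B_r)\subseteq B_{r+1}$.

By symmetry, consider an inequality of $B_{r+1}$ with $z=0$. It has the form $\sum_{i\in J}x_i\ge s$ with $s\in\mathbb Z$. For even $r$, the set $J$ contains all indices and $s=(3r+4)/2$. For odd $r$, it omits one index $j$ and $s=(3r+3)/2$. In both cases,
$$\sum_{i\in J}|x_i-z_i|>s-2\ge0\qquad\text{for all }x\in B_r,\ z\in\{0,1\}^n.\tag{11}$$
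For even $r$ this was noted above. For odd $r$, averaging over the two values of $z_j$ gives the lower bound $3r/2>s-2$.

Let $K:=B_r\cap\{\sum_{i\in J}x_i\le s-1\}$. For $i\in J$, inequality (11) with $z=e_i$ shows that $x_i<1$ on $K$. By (R), all coordinates in $J$ vanish on $\mathrm M(K)$. Now (11) with $z=0$ gives $\mathrm M(K)=\emptyset$. So the inequality is verifiable.

The lower bound comes from Dey and Pokutta. Let $A_n^k$ be the convex hull of the points of $\{0,\frac12,1\}^n$ with exactly $k$ fractional entries, so that $A_n^1=A_n$. For the five listed operators, [11, Lemma 14] with $\ell=1$ states that $A_n^{k+3}\subseteq\partial\mathrm M(A_n^k)$ whenever $k+3\le n$. Hence $(\partial\mathrm M)^r(A_n)\supseteq A_n^{3r+1}\ne\emptyset$ whenever $3r<n$. □

## 6 Concluding remarks

For admissible procedures that refine GC and commute with integral translations, the worst-case verification rank in a fixed dimension is either bounded or logarithmic in the gap. Replacing GC by SC as the verifier does not move the threshold, which lies between dimensions three and four for both.

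The constants $R(n)$ produced by our proof are very large, and they count rounds rather than individual cuts. In $\mathbb R^3$ one round of $\partial\mathrm{GC}$ is not always enough, as follows from [11, Lemma 10] applied to $A_2$. We have not determined the optimal number of rounds in $\mathbb R^3$. We also do not know whether the dichotomy holds for admissible procedures that do not refine GC.
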